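# Identification of a Potential When the Grammar Is Unknown: A Sharp Relative Entropy Threshold

Claude

*Autonomous unpublished manuscript*

Let $\phi$ and $\psi$ be non-equivalent Hölder potentials on a mixing shift of finite type. We ask whether $n$ symbols suffice to distinguish the Gibbs measure of $\phi$ from that of $\psi$ restricted by an unknown mixing grammar of range $r$. For $r\to\infty$, $n\ge r$ and $\log n=o(r)$, the smallest relative entropy at which such grammars can defeat every test is asymptotic to $r^{-1}\log\min(\sqrt n,\,r\log n)$. Thus, for relative entropy at most $\kappa\,r^{-1}\log r$, the observation time needed to do better than guessing passes from polynomial to stretched exponential at $\kappa=1$.

**KEY WORDS:** Relative entropy; Gibbs measures; grammars; hypothesis testing; random subshifts of finite type.

## 1. INTRODUCTION

A Gibbs measure is specified by a grammar, which says which words may occur, and by a potential, which weights them. Collet, Galves and Lopes⁽¹⁾ showed how to recover the grammar from a sample when the potential is known. Chazottes, Floriani and Lima⁽²⁾ showed that, when the grammar is known, each wrong potential is eventually excluded, at an exponential rate equal to a relative entropy. For a fixed finite range they also identified both objects at once, in the limit of infinite observation time. Further results on tests between given Gibbs measures are in ref. 3.

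We study how far the exclusion of a wrong potential can be made uniform in the grammar. Fix two non-equivalent Hölder potentials $\phi,\psi$ on a mixing shift of finite type. An observer who knows both receives $n$ symbols. They come either from the Gibbs measure $\mu$ of $\phi$, or from the Gibbs measure $\nu_G$ of $\psi$ on the subshift defined by an unknown mixing grammar $G$ on words of length $r$.

Suppose that the relative entropy $h(\nu_G|\mu)$ is at most $\kappa\,r^{-1}\log r$, with $r$ large. We obtain the following observation times.

| Value of $\kappa$ | Time needed to beat guessing by a fixed margin |
|---|---|
| $\kappa<1/2$ | no such grammar exists |
| $1/2<\kappa<1$ | $n=r^\alpha$, with threshold $\alpha=2\kappa$ |
| $1<\kappa<2$ | $n=\exp(r^\beta)$, with threshold $\beta=\kappa-1$ |
| $\kappa>2$ | exponential in $r$ |

In particular, the grammars closest to $\mu$ in relative entropy can be detected quickly. In order to hide for longer, a grammar has to move away from $\mu$.

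The mechanism is as follows. To imitate $\mu$, a grammar must keep account of the Birkhoff sums of $\phi-\psi$, and the current balance must be readable in the last $r$ symbols. Recording one of $W$ values costs $\log W$ in relative entropy every $r$ symbols. Left alone, the balance reaches $\sqrt n$. A drift of order $1/r$ is affordable, and keeps it of order $r\log n$. We construct such grammars, and prove that no other grammar does better.

The closest earlier results concern distribution matching. Schulte and Geiger⁽⁴⁾ and Kramer⁽⁵⁾ proved that the best uniform distribution on a set of words of length $r$ has divergence about $\frac12\log r$ from a non-uniform product measure. Ref. 6 extends this to certain sources with memory. Our case $n=r$ is a stationary counterpart of these results, and its constant $1/2$ has the same origin. Ref. 7 approximates the capacity of frequency constraints by that of shifts of finite type, and ref. 8 approximates Gibbs measures on sofic shifts by changing the grammar while keeping the correct potential. To our knowledge, the dependence on the observation time, which is the subject of this article, has not been determined before, even for Bernoulli $\mu$.

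Several classical ideas enter the construction: markers,⁽⁹⁾ the buffer of a variable-length code,⁽¹⁰⁾ and random codebooks that simulate a source.⁽¹¹⁾ The undetectability requirement is that of stealth communication.⁽¹²⁾

Section 2 collects standard facts and Section 3 states the results. Section 4 constructs the grammars. Sections 5 and 6 prove that the construction is optimal, and Section 7 lists some remaining questions.

## 2. MEMORANDUM

The facts on Gibbs measures used here can be found in refs. 13 and 14.

### 2.1. Potentials and Grammars

Let $(\Omega,\sigma)$ be the one-sided shift defined by an $N\times N$ zero-one matrix $G_0$, with $G_0^t>0$ for $t\ge n_0$. All words and concatenations are understood to be admissible in $\Omega$. We write $S_tg=\sum_{i<t}g\circ\sigma^i$.

The potentials $\phi,\psi$ vary by at most $C\theta^t$ on cylinders of length $t$, where $\theta<1$. They are *not equivalent*: their difference is not a coboundary plus a constant. Constants depend only on $\Omega,\phi,\psi$ unless otherwise stated, and $C$ may change from line to line. Throughout, $r$ is large and
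$$m=\lfloor r/\log r\rfloor .$$

We take $\phi$ normalized and let $\mu$ be its Gibbs measure. We add a constant to $\psi$ so that
$$f:=\phi-\psi\quad\text{satisfies}\quad\int f\,d\mu=0 .$$

Sequences are generated from right to left. The conditional probability that a word $x$ of length $t$ precedes the tail $\omega$ is $\mu(x|\omega)=\exp S_t\phi(x\omega)$. For some $\gamma<1$,
$$C^{-1}\mu[x]\le\mu(x|\omega)\le C\mu[x],\qquad \mu[x]\le C\gamma^t, \tag{1}$$
$$\mu([x]\cap\sigma^{-t-s}B)\le(1+C\gamma^s)\,\mu[x]\,\mu(B)\quad\text{for Borel }B. \tag{2}$$
If $\omega,\omega'$ share their first $t+k$ symbols and $g\in\{\phi,\psi,f\}$, then
$$\sum_{i<t}|g(\sigma^i\omega)-g(\sigma^i\omega')|\le C\theta^k. \tag{3}$$

**Definition.** A *grammar of range $r$* is a set $G$ of $r$-words such that the subshift $\Omega_G\subset\Omega$ of sequences all of whose $r$-words lie in $G$ is nonempty and topologically mixing. We denote by $\nu_G$ the Gibbs measure of $\psi$ on $\Omega_G$, and by $P(\psi,G)$ its pressure.

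After recoding, these are primitive grammars in the sense of ref. 2.

### 2.2. Relative Entropy

Let $D_n(\nu|\mu)$ be the Kullback–Leibler divergence of the $n$-marginals, and $h(\nu|\mu)=\lim D_n(\nu|\mu)/n$. For ergodic $\nu$, formula (13) of ref. 2 gives $h(\nu|\mu)=-h(\nu)-\int\phi\,d\nu$. Hence
$$h(\nu_G|\mu)=-P(\psi,G)-\int f\,d\nu_G,\qquad D_n(\nu_G|\mu)\le n\,h(\nu_G|\mu)+C. \tag{4}$$
The inequality uses (1) and the fact that the entropy of the $n$-marginal is at least $nh(\nu_G)$.

### 2.3. Fluctuations of Birkhoff Sums

For small complex $z$, perturbation theory of the transfer operator⁽¹⁴⁾ gives, uniformly in $\omega$,
$$\sum_{|x|=t}\mu(x|\omega)e^{zS_tf(x\omega)}=e^{t(s^2z^2/2+O(|z|^3))}(1+O(|z|))+O(\gamma^t).$$
Here $s^2>0$, because the potentials are not equivalent. Thus $S_tf/\sqrt t$ satisfies a nondegenerate central limit theorem under $\mu(\cdot|\omega)$, uniformly in $\omega$. Chernoff's bound and Esseen's concentration inequality give
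$$\mu(|S_tf|\ge a\mid\omega)\le Ce^{-a^2/(Ct)}\qquad(a\ge0), \tag{5}$$
$$\mu(S_tf\in[a,a+1]\mid\omega)\le C/\sqrt t\qquad(a\in\mathbb R). \tag{6}$$
The pressure of $\phi+zf$ is at most $Cz^2$ for all real $z$. The variational principle therefore yields
$$\Big|\int f\,d\nu_G\Big|\le C\sqrt{h(\nu_G|\mu)}. \tag{7}$$

## 3. THE THRESHOLD

Put
$$\Lambda=\Lambda(r,n)=\log\min(\sqrt n,\ r\log n).$$
For $r\le n\le e^r$ we have $\frac12\log r\le\Lambda\le2\log r$.

**Theorem 1 (Hiding the potential).** There are $c_0,C>0$ such that, for all large $r$ and $r\le n\le e^{c_0r}$, some probability $\Pi$ on the grammars of range $r$ has the following two properties.

(a) Every $G$ in the support of $\Pi$ satisfies
$$r\,h(\nu_G|\mu)\le\Big(1+C\frac{\log n}{r}\Big)(\Lambda+C\log\log r).$$

(b) The mixture $\bar\nu=\sum_G\Pi(G)\nu_G$ satisfies $D_n(\bar\nu|\mu)\le C/\log^2r$.

**Theorem 2 (Detecting the potential).** For large $r$, every grammar of range $r$ satisfies
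$$r\,h(\nu_G|\mu)\ge\tfrac12\log r-C\log\log r. \tag{8}$$
Moreover, let $\eta>0$, $r\ge r_0(\eta)$ and $r\le n\le e^r$. There is a set $\mathcal E$ of $n$-words such that $\mu(\mathcal E)\ge1-\eta$ and, for every grammar $G$ of range $r$,
$$\nu_G(\mathcal E)\le\frac{r\,h(\nu_G|\mu)}{\Lambda}+\eta. \tag{9}$$

A test is a function $\chi$ of the first $n$ symbols, with values in $[0,1]$, giving the probability of deciding for $\mu$. The least total error against grammars of relative entropy at most $H$ is
$$e(r,n,H)=\min_\chi\Big\{\int(1-\chi)\,d\mu+\max_{G:\,h(\nu_G|\mu)\le H}\int\chi\,d\nu_G\Big\},$$
an empty maximum being zero. Guessing gives total error one.

**Corollary.** Let $r\to\infty$, with $n\ge r$ and $\log n=o(r)$. For each fixed $0<\eta<1$,
$$e\big(r,n,(1+\eta)\Lambda/r\big)\to1,\qquad\limsup\, e\big(r,n,(1-\eta)\Lambda/r\big)\le1-\eta .$$

**Proof.** For the first assertion, bound the maximum below by the $\Pi$-average and apply Pinsker's inequality to Theorem 1(b). For the second, use $\chi=1_{\mathcal E}$. ∎

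Together with (8), this gives the first three lines of the table. For $\kappa>2$, Theorem 1 shows that $e^{cr}$ symbols do not suffice if $c=c(\kappa)$ is small. On the other hand, $e^{Cr}$ symbols suffice for large $C$. Indeed, by (1) and primitivity, a $\mu$-sample of that length contains every $r$-word with probability tending to one. This excludes all grammars except the full one, which is excluded by the ergodic theorem.

**Example.** Let $\mu$ be a biased coin and $\psi=0$, so that $\nu_G$ is the measure of maximal entropy of $\Omega_G$. Such a measure can come within relative entropy $(\frac12+o(1))r^{-1}\log r$ of the coin. Passing for the coin during $r^2$ tosses requires twice as much. Passing for it during $e^{\sqrt r}$ tosses requires three times as much.

## 4. GRAMMARS THAT HIDE THE POTENTIAL

This section proves Theorem 1.

### 4.1. Blocks and a Counter

Take $k=\lceil C\log n\rceil$ so large that $\theta^k\le n^{-100}$ and $\mu(z|\omega)\le n^{-100}$ for every $k$-word $z$. Choose $c_0$ so that $k\le r/100$. For each word $y$, fix a sequence $\hat y\in\Omega$ beginning with $y$.

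We shall use the following *repetition bound*. If the $k$-words at positions $p<p'$ coincide, then the first is determined by the symbols at positions $\ge p+k$, even if the two overlap. Given those symbols, the coincidence has probability at most $n^{-100}$.

Let $I$ consist of $2m$ consecutive integers, the smallest one $T_0$ being even and the largest being $r-4k$ or $r-4k-1$. Then $T_0\ge r/2$. Set $\varepsilon=3/(n\log^2r)$ and

- $W=\lceil\sqrt n\log^2r\rceil$, $j=\lceil n\log^2r/r\rceil$, if $n\le r^2/\log^3r$;
- $W=j=\lceil r\log r\log n\rceil$, otherwise.

In both cases $W,j\le r^3$ and $\log W=\Lambda+O(\log\log r)$.

A *block* is a word $x$ of length $T\in I$. Its *core* is its prefix of length $2\lfloor T/2\rfloor-n_0$. Its *tested words* are the $k$-words starting at positions $1,\dots,T^\circ$, where $T^\circ=2\lfloor T/2\rfloor-2k$. They lie in the core.

By (3), we can choose an integer $\iota(x)$, depending only on the core, with $|\iota(x)-S_Tf(x\omega)|\le C_0$ for all $\omega$, where $C_0$ is an integer constant. The block updates an integer counter $c$ to
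$$c'=\operatorname{sgn}(c+\iota(x))\,\big(|c+\iota(x)|-C_0-1\big)_+ .$$
With $C_1=2C_0+1$, we have for all $\omega$ and both signs
$$|c'-c-S_Tf(x\omega)|\le C_1, \tag{10}$$
$$\pm c'\le\max\{0,\ \pm(c+S_Tf(x\omega))-1\}. \tag{11}$$

A *state* is a pair $(y,c)$, with $y$ a $k$-word and $|c|\le W$. Let $S$ be the set of states with $|c|\le W/2$. Writing $y'$ for the first $k$ symbols of $x$, define
$$(\mathcal Kv)(y,c)=\sum_{\text{blocks }x}\frac{\mu(x|\hat y)}{|I|}\,1_{\{|c'|\le W\}}\,v(y',c'). \tag{12}$$

**Lemma 1.** On $S$ we have $\mathcal K^j1_S\ge e^{-\varepsilon jT_0}+n^{-10}$.

**Proof.** Condition on the $j$ block lengths. By (3), up to a factor $1+O(j\theta^k)$, the concatenated blocks have law $\mu(\cdot|\hat y)$. Let $\xi_1,\dots,\xi_j$ be the sums of $f$ over the blocks, in order of generation. We need the counter to stay in $[-W,W]$ and to end in $[-W/2,W/2]$.

In the first case, suppose that $0\le c\le W/2$; negative $c$ is treated symmetrically. The total length lies between $jr/2$ and $jr\le2n\log^2r$. By (5), all partial sums of the $\xi_i$ have modulus at most $W/8$ with probability $1-o(1)$. Since $j=o(\sqrt{jr})$, their total is at most $-C_1j$ with probability $\frac12-o(1)$. By (10) and $j=o(W)$, these two events suffice. Finally $e^{-\varepsilon jT_0}\le e^{-3/2}<\frac14$.

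In the second case, (5) shows that
$$|\xi_{i+1}+\dots+\xi_{i'}|\le W/4+(i'-i)/2\qquad(0\le i<i'\le j),$$
except with probability $Cj^2e^{-W/(Cr)}\le n^{-3}$. Iterating (11), the counter after $i$ blocks has modulus at most $\max(3W/4-i/2,\ W/4)$. This suffices, since $j=W$ and $1-2n^{-3}\ge e^{-\varepsilon}+n^{-10}$. ∎

### 4.2. The Random Grammar

Give each $k$-word $z$ a mark with probability $1/r$, a uniform label $c(z)\in\{-W,\dots,W\}$, and a uniform number $\tau(z)\in[0,1]$. All choices are independent. Define $D$ by
$$e^{DT_0}=4e^{C_1}r(2W+1)/|I|. \tag{13}$$
For a state $(y,c)$ and a block $x$ that can precede $y$, put
$$a(x,y,c)=|I|^{-1}\exp\big(S_Tf(x\hat y)-(c'-c)-DT\big),$$
$$q(x,y,c)=a(x,y,c)\,r(2W+1)(1-1/r)^{1-T^\circ}.$$
By (10), (13) and $D|I|=O(1)$, we have $q_0\le q\le1$ for a constant $q_0>0$. Consequently $a\ge r^{-5}$.

Let $A(x,y,c)$ be the event that

- $y'$ is marked, $c(y')=c'$, and $\tau(y')\le q(x,y,c)$;
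- the tested words at positions $2,\dots,T^\circ$ are unmarked.

If $|c'|\le W$ and the tested words are distinct, this event has probability exactly $a(x,y,c)$.

Form a graph on the marked words, with an edge $x$ from $y$ to $y'$ whenever $A(x,y,c(y))$ holds. Let $\tilde{\mathcal K}$ be the operator (12) with the additional factor $1_{A(x,y,c)}/a(x,y,c)$. It gives an edge the weight
$$\exp\big(S_T\psi(x\hat y)+DT+c'-c\big). \tag{14}$$

**Lemma 2.** With probability at least $1/2$, the graph is nonempty and the following hold.

(i) $\tilde{\mathcal K}^j1_S\ge e^{-\varepsilon jT_0}1_S$.

(ii) Every vertex $y$ has two outgoing edges whose lengths differ by one, with a common endpoint $y'$ such that $|c(y')|\le\max(|c(y)|-1,\ W/2)$.

**Proof.** There are at least $n^{100}$ words of length $k$, so some word is marked with probability $1-o(1)$.

Fix a state, and let $\pi(x)=\mu(x|\hat y)/|I|$. Consider a sum $\sum_x\pi(x)F_x$, where $F_x\in[0,r^5]$ depends only on the variables attached to the tested words of $x$. If $\pi_z$ is the probability that $z$ is tested, then $\pi_z\le rn^{-100}$ and $\sum_z\pi_z\le r$. Changing the variables of $z$ changes the sum by at most $r^5\pi_z$, and $\sum_z(r^5\pi_z)^2\le n^{-88}$. By the bounded differences inequality,⁽¹⁵⁾ the sum is within $n^{-20}$ of its mean, except with probability $2\exp(-2n^{48})$. We may use this simultaneously for $n^{O(1)}$ sums. By the repetition bound, blocks with a repeated tested word contribute at most $r^7n^{-100}$.

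It follows that $|\tilde{\mathcal K}v-\mathcal Kv|\le2n^{-20}$ at all states, for $v=1$ and for $v=\mathcal K^i1_S$, $i<j$. Therefore
$$\tilde{\mathcal K}^j1_S\ge\mathcal K^j1_S-2jn^{-20}(1+2n^{-20})^j,$$
and Lemma 1 gives (i).

For (ii), suppose $c\ge0$, the other case being symmetric. The blocks of even length with $-W/4\le S_Tf(x\hat y)\le0$ have $\pi$-probability at least $1/5$. By (11), they give the required $c'$. For these blocks take the indicator of $A(x,y,c)$ with $q$ replaced by $q_0$, divided by $aq_0/q$, as $F_x$; take $F_x=0$ for the others. The concentration estimate shows that one of these events occurs. Replace the last $n_0$ symbols of that block by a connecting word of length $n_0+1$. The core, the tested words and $c'$ are unchanged, so both blocks are edges. ∎

Condition on the event of Lemma 2. By a fixed rule, choose a strongly connected component $\Gamma$ that no edge leaves. By (ii), it contains a vertex with label of modulus at most $W/2$, and two cycles whose lengths in symbols differ by one.

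Let $Y$ consist of the sequences $x_1x_2\cdots$, where $x_i$ is an edge of $\Gamma$ from $y_{i+1}$ to $y_i$, together with their shifts. Then $Y$ is a mixing subshift. Let $G$ be its set of $r$-words.

We check that $\Omega_G=Y$. Call a position a *cut* if its $k$-word is marked and those at the next $2k+1$ positions are not. Only the last $2k$ or $2k+1$ positions of a block are untested, so the cuts in $Y$ are exactly the beginnings of blocks. A cut is recognized from $3k+1$ symbols, and blocks have length at most $r-4k$. Thus, in a sequence of $\Omega_G$, the $r$-word starting at a cut displays the next cut and certifies the edge between them. The first $r$-word certifies the initial incomplete block. The sequence therefore belongs to $Y$.

Hence $G$ is a grammar of range $r$. We let $\Pi$ be its law.

### 4.3. Proof of Theorem 1(a)

Choose $\omega_0\in Y$ beginning with a block whose first $k$-word $y_0$ has $|c(y_0)|\le W/2$. By Lemma 2(i), the paths of $ij$ edges leaving $y_0$ have total weight at least $e^{-\varepsilon ijT_0}$. Distinct paths prepend distinct words to $\omega_0$, because cuts are recognizable. By (3) and (14),
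$$\sum_{t\ge ijT_0}e^{(D+2\varepsilon)t}\sum_{|X|=t,\ X\omega_0\in Y}e^{S_t\psi(X\omega_0)}\ge e^{-2W}\qquad\text{for all }i.$$
The inner sum has exponential growth rate $P(\psi,G)$. Hence $P(\psi,G)\ge-D-2\varepsilon$, and (4) gives
$$h(\nu_G|\mu)\le D+2\varepsilon-\int f\,d\nu_G. \tag{15}$$
The counter is bounded, so (10) implies $|\int f\,d\nu_G|\le C_1/T_0$. Now (a) follows from (13), the size of $W$, and $r/T_0\le1+C(k+m)/r$. ∎

### 4.4. Proof of Theorem 1(b)

We first work with words $X$ of the much greater length $M=n^5$. Call a position of $X$ *repeated* if its $k$-word occurs again further right. Let $R(X)$ be the largest size of a set of repeated positions at mutual distances at least $k$. Successive use of the repetition bound gives $\mu(R\ge i)\le(M^2n^{-100})^i$. Thus
$$\int r^{10R}\,d\mu\le2. \tag{16}$$

We claim that
$$\Pi(X\text{ occurs in }\Omega_G)\le r^{5R(X)}\exp\big(S_Mf(\hat X)-DM+Cr^3\big). \tag{17}$$
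An occurrence gives a decomposition $X=X'x_l\cdots x_1X''$ into consecutive edges and two end pieces, with $|X'|<r$ and $k\le|X''|<2r$. Fix all the lengths and the initial counter. The other counters are then determined, and we may assume that they lie in $[-W,W]$.

All but at most $R(X)$ of the blocks have no repeated tested position. Their events $A$ involve disjoint sets of variables and have probabilities $a_i$. Before conditioning on Lemma 2, the decomposition thus has probability at most
$$r^{5R(X)}\prod_{i=1}^la_i\le r^{5R(X)}|I|^{-l}\exp\big(S_Mf(\hat X)-DM+Cr^3\big),$$
since the counters telescope and $M\theta^k\le1$. The sum of $|I|^{-l}$ over sequences of lengths with a given total is at most one, being the probability that a renewal process hits that total. There are at most $2r^2(2W+1)$ remaining choices, and conditioning costs a factor two. This proves (17).

Draw $G$ from $\Pi$ and then $X$ from $\nu_G$. Their mutual information $\mathcal I$ satisfies
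$$D_M(\bar\nu|\mu)=\sum_G\Pi(G)D_M(\nu_G|\mu)-\mathcal I .$$
The posterior law of $G$ is carried by the grammars in which $X$ occurs. Therefore $\mathcal I$ is at least the $\bar\nu$-mean of $-\log\Pi(X\text{ occurs in }\Omega_G)$. Insert (4), (15) and (17). The terms containing $D$ and $f$ cancel, leaving
$$D_M(\bar\nu|\mu)\le2\varepsilon M+Cr^3+5\log r\int R\,d\bar\nu .$$
By the entropy inequality and (16), the last term is at most $\frac12(D_M(\bar\nu|\mu)+\log2)$. Hence $D_M(\bar\nu|\mu)\le4\varepsilon M+Cr^3$.

Finally, select $\lfloor M/2n\rfloor$ subwords of length $n$, separated by gaps of length $n$. Stationarity of $\bar\nu$, subadditivity of entropy and (2) give
$$D_M(\bar\nu|\mu)\ge\lfloor M/2n\rfloor\big(D_n(\bar\nu|\mu)-C\gamma^n\big).$$
Thus $D_n(\bar\nu|\mu)\le C(n\varepsilon+r^3n^{-4}+\gamma^n)\le C/\log^2r$. ∎

## 5. THE COST OF KEEPING COUNT

### 5.1. Every Grammar Has a Counter

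Let $G$ now be any grammar of range $r$. Write $\nu=\nu_G$, $h=h(\nu|\mu)$ and $d=-P(\psi,G)$. The leading eigenfunction of the transfer operator is $e^u$, where
$$e^{u(\omega)}=\lim_{t\to\infty}e^{td}\sum_{|x|=t,\ x\omega\in\Omega_G}e^{S_t\psi(x\omega)}.$$
The words $x$ in this sum depend only on the first $r$ symbols $w$ of $\omega$. By (3), there is a function $\tilde u$ of $w$ such that $|u(\omega)-\tilde u(w)|\le C$, with $C$ independent of $G$ and $r$.

For $|x|=t$ put $L_t(x\omega)=\log[\nu(x|\omega)/\mu(x|\omega)]$. The normalized potential of $\nu$ is $\psi+d+u-u\circ\sigma$, so
$$u(x\omega)=u(\omega)+S_tf(x\omega)+L_t(x\omega)-td. \tag{18}$$
By (4), and since $L_t$ is a log-likelihood ratio,
$$\int L_t\,d\nu=th,\qquad\nu(L_t\le-s\mid\omega)\le e^{-s}. \tag{19}$$

Set $b=r+m$, and write a word of length $b$ as $wx$, with $|w|=r$ and $|x|=m$.

**Lemma 3.** Fix $\omega\in\Omega_G$, and let $\pi(w)>0$ satisfy $\sum_w\mu[w]\pi(w)\le1$, the sum being over the $r$-words of $\Omega_G$. For $s\ge0$,
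$$\nu\big(L_b\le\log(\sqrt m\,\pi(w))-s\ \big|\ \omega\big)\le Ce^{-s}.$$

**Proof.** For fixed $w$ and $\omega$, (18) shows that $L_b(wx\omega)+S_mf(x\omega)$ varies with $x$ by at most $C$. Also $\nu(wx|\omega)\le Ce^{L_b}\mu[w]\,\mu(x|\omega)$. Applying (6) to successive unit intervals of values of $L_b$, we obtain for every real $a$
$$\sum_{x:\,L_b(wx\omega)\le a}\nu(wx|\omega)\le Ce^a\mu[w]/\sqrt m .$$
Take $a=\log(\sqrt m\,\pi(w))-s$ and sum over $w$. ∎

With $\pi=1$ we get $bh\ge\frac12\log m-C$, which proves (8). To improve on this we shall use the fact that $u$ moves slowly, so that its previous value helps to predict $w$. We must first show that $u$ visits many values.

### 5.2. An Occupation Bound

Let $1\le l\le r^2$ and $M=lb$. A *window* is a word $X$ of length $M$. Given a tail $\omega$, set
$$\omega^{(i)}=\sigma^{M-ib}(X\omega),\qquad Z_i=r^{-1/2}S_{ib}f(\omega^{(i)})\qquad(0\le i\le l).$$
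Put $Q=\lceil\log^2r\rceil$. The window is *regular* if, for some tail,
$$|Z_i-Z_{i'}|\le Q\sqrt{|i-i'|}, \tag{20}$$
$$\#\{i'\in[i,i+j]:\ |Z_{i'}-Z_i|\le a\}\le Qa\sqrt j \tag{21}$$
for all indices in $[0,l]$ and all integers $a,j\ge1$.

**Lemma 4.** Under $\mu(\cdot|\omega)$, a window is irregular with probability at most $r^{-10}$.

**Proof.** For (20) use (5). For (21), let $\mathcal N$ count the indices $i'>i$ in question. Successive conditioning and (6) bound the mean of $\binom{\mathcal N}{q}$ by $(Ca\sqrt j)^q$. With $q=\lceil\log r\rceil$, failure has probability at most $(Cq/Q)^q$, which is smaller than any power of $1/r$. Only polynomially many triples $(i,j,a)$ need to be considered. ∎

The next lemma is deterministic. This matters because the grammar, and hence the perturbation of $Z$, may be correlated with the whole sample.

**Lemma 5.** Suppose that $Z$ satisfies (20) and (21). Let $Y_i=Z_i+A_i-\delta i$, where $\delta$ is real and $A$ has total variation $V$. Then, uniformly in these data and in $z\in\mathbb R$,
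$$\#\{i:\ |Y_i-z|\le1\}\le r^{o(1)}(V+\sqrt l).$$

**Proof.** Put $K=\lceil e^{\sqrt{\log r}}\rceil$, $\delta_0=\max(|\delta|,l^{-1/2})$ and $\mathcal N(a)=\#\{i:|Y_i-z|\le a\}$.

Suppose that $a\ge1$ is an integer with $K^2a\delta_0\le1$. Divide the indices into consecutive pieces of size between $K^2a^2$ and $2K^2a^2$. On each piece the drift changes by at most $2a$. On all but at most $V/a$ pieces, $A$ varies by at most $a$.

Consider one of the latter pieces, and suppose it contains an index counted by $\mathcal N(a)$. At any two such indices the values of $Z$ differ by at most $5a$, so by (21) there are at most $8QKa^2$ of them. By (20), every index of the piece is counted by $\mathcal N(a')$, where $a'=2QKa$. Consequently
$$\frac{\mathcal N(a)}a\le16Q^2\,\frac{\mathcal N(a')}{a'}+2K^2V .$$

Iterate from $a=1$ until $K^2a\delta_0>1$. This takes at most $1+\sqrt{\log r}$ steps. At the final $a$, if $\delta_0=l^{-1/2}$, then $\mathcal N(a)/a\le2K^2\sqrt l$. Otherwise, two counted indices at distance $t$ satisfy $\delta_0t\le2a+V+Q\sqrt t$. Hence $t\le2(2a+V)/\delta_0+4Q^2/\delta_0^2$, which gives
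$$\mathcal N(a)/a\le9K^2Q^2(V+\sqrt l).$$
All the accumulated factors are $\exp O(\sqrt{\log r}\,\log\log r)=r^{o(1)}$. ∎

### 5.3. The Cost of a Regular Window

The *level* of an $r$-word $w$ of $\Omega_G$, or of a sequence beginning with it, is $\lfloor\tilde u(w)/\sqrt r\rfloor$. Let $B_v\subset\Omega$ be the union of the cylinders $[w]$ of level $v$.

**Proposition.** Fix $\eta>0$, let $r\ge r_0(\eta)$, and suppose $h\le3r^{-1}\log r$. Outside a set of $\nu$-probability at most $e^{-l}$, the following holds. We have $L_M\ge-Cl$. If the window is regular and $L_M\le3l\log r$, then
$$\max_i|u(\omega^{(i)})-u(\omega^{(0)})|\le Q\sqrt{lr}+l(4\log r+|d|b), \tag{22}$$
$$L_M/l\ge\log\min(\sqrt{lr},r)-\log\mu(B)-\eta\log r, \tag{23}$$
where $B$ is the union of the sets $B_v$ over the levels of $\omega^{(1)},\dots,\omega^{(l)}$.

**Proof.** Let $v_i$ be the level of $\omega^{(i)}$, and put $\ell_i=L_b(\omega^{(i)})$, so that $L_M=\sum_{i=1}^l\ell_i$. Given $\omega^{(i-1)}$, the function
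$$\pi_i=\frac1{3(1+|v_i-v_{i-1}|)^2\,\mu(B_{v_i})}$$
is admissible in Lemma 3. By that lemma and (19), the variable
$$\Delta_i=\big(\log(\sqrt m\,\pi_i)-\ell_i\big)_++(-\ell_i)_+$$
satisfies $E(e^{\Delta_i/4}\mid\omega^{(i-1)})\le C$. Hence $\sum\Delta_i\le Cl$, except with probability $e^{-l}$. In particular $L_M\ge-Cl$.

Suppose also that the window is regular and $L_M\le3l\log r$. Then $\sum|\ell_i|\le3l\log r+Cl$. By (18), the sequence $u(\omega^{(i)})/\sqrt r$ has the form of Lemma 5, with
$$V\le4l\log r/\sqrt r,\qquad\delta=bd/\sqrt r .$$
The change of tail allowed in the definition of regularity is absorbed in $V$, by (3). This proves (22).

By Lemma 5, no level is visited more than $\mathcal N=r^{o(1)}(\sqrt l+l/\sqrt r)$ times. Thus the average of $\mu(B_{v_i})$ over $i$ is at most $\mathcal N\mu(B)/l$. Equations (4) and (7) give $|\delta|\le C\sqrt{\log r}$, so the average of $|v_i-v_{i-1}|$ is at most $CQ$. Jensen's inequality now yields
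$$\frac{L_M}l\ge\frac1l\sum_i\log(\sqrt m\,\pi_i)-C\ge\log\frac{\sqrt m\;l}{\mathcal N\mu(B)}-C\log\log r,$$
which implies (23). ∎

## 6. DETECTION OF THE WRONG POTENTIAL

We prove (9). We may assume $rh\le\Lambda$, since otherwise there is nothing to prove. The Proposition then applies. Fix $0<\eta<1/20$ and write $\log n=r^\beta$.

It suffices to find $\mathcal E$ and $t\in[b,n]$, independent of $G$, such that $\mu(\mathcal E)=1-o(1)$ and
$$L_t\ge(t/b)(\Lambda-5\eta\log r)\quad\text{on }\mathcal E,\text{ outside a set of }\nu\text{-probability }o(1), \tag{24}$$
uniformly in $G$ and $n$. Indeed, (19) then gives $bh+1\ge(\nu(\mathcal E)-o(1))(1-10\eta)\Lambda$. This is (9), after renaming $\eta$.

### 6.1. Short Samples

Suppose $\beta\le3\eta$, and take $l=\lfloor\min(n,r^2)/b\rfloor$. If $l<\log r$, then $\Lambda=(\frac12+o(1))\log r$, and (8) gives (9) with $\mathcal E$ the set of all words.

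Otherwise let $t=M$, and let $\mathcal E$ require that the first $M$ symbols form a regular window. We have $\log\min(\sqrt{lr},r)\ge\Lambda-3\eta\log r-1$. Lemma 4 and (23), with $\mu(B)\le1$, give (24).

### 6.2. A Test for Long Samples

Suppose $3\eta<\beta\le1$, so that $\Lambda=(1+\beta)\log r$. We now use the term $-\log\mu(B)$ in (23). Few values of the counter can make this term small, and a long sample of $\mu$ contains fluctuations that drive the counter away from them.

Take $l=\lfloor r^{1+\eta}\rfloor$, $J=\lfloor n/M\rfloor$ and $t=JM$. Divide the first $t$ symbols into $J$ windows, numbered from right to left. Call a window $X$ a *push* if $S_Mf(X\omega)\ge3l\log r$ for some tail $\omega$.

Given any tail, a push has $\mu$-probability at least $\exp(-Cr^\eta\log^2r)$. To see this, split the window into $\lceil18r^\eta\log^2r\rceil$ nearly equal parts. By the central limit theorem, the sum over each part exceeds the square root of its length with conditional probability bounded below. These events together give a push.

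Let $\mathcal E$ be defined by three conditions.

(E1) Among any $r^3$ consecutive windows, at most $r$ are irregular.

(E2) Every sum of $f$ over consecutive positions of the sample has modulus at most $n^{2/3}$, whatever the tail.

(E3) For every $F\subset\{1,\dots,r^8\}$ with $|F|\le r^{\beta-3\eta/2}$, every stretch of $\lfloor\sqrt n\rfloor$ windows contains $r^8$ consecutive windows of which those with rank in $F$ are pushes and the others are regular.

Under $\mu$, (E1) fails with probability at most $n(r^3r^{-10})^r=o(1)$. Condition (E2) fails with probability $o(1)$, by (3) and (5). In (E3) there are at most $n$ patterns, each with conditional probability at least
$$\tfrac12\exp(-Cr^{\beta-\eta/2}\log^2r)\ge n^{-1/8}.$$
Each stretch offers at least $n^{3/8}$ disjoint trials, so (E3) fails with probability at most $n^2\exp(-n^{1/4})$. Thus $\mu(\mathcal E)=1-o(1)$.

### 6.3. Proof of (24) for Long Samples

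Discard the exceptional sets of the Proposition for all windows. Their total $\nu$-probability is at most $ne^{-l}=o(1)$. Fix a remaining sequence in $\mathcal E$.

Put $\rho=10\log r+|d|b$, and note that $\rho\le r$ by (4) and (7). Let $U_j$ be the value of $u/(l\rho)$ after $j$ windows have been generated. Let $\lambda_j$ and $\zeta_j$ be the values of $L_M/l$ and $S_Mf/l$ on window $j$. Then (18) reads
$$\rho(U_j-U_{j-1})=\zeta_j+\lambda_j-db. \tag{25}$$
Always $\lambda_j\ge-C$ and $|\zeta_j|\le Cr$. On a regular window $|\zeta_j|\le1$.

For $z\in\mathbb Z$, call the cell $[z,z+1)$ *cheap* if the cylinders $[w]$ with $|\tilde u(w)/(l\rho)-z|\le2$ have total $\mu$-measure greater than $r^{2\eta-\beta}$. There are at most $5r^{\beta-2\eta}\le r$ cheap cells. If window $j$ is regular and $U_{j-1}$ is not in a cheap cell, then
$$\lambda_j\ge(1+\beta-3\eta)\log r. \tag{26}$$
This is immediate if $\lambda_j>3\log r$. Otherwise (22) gives $\mu(B)\le r^{2\eta-\beta}$, and (23) applies.

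We must show that $\sum_j\lambda_j\ge J(1+\beta-5\eta)\log r$.

*First case: $db>(1+\beta-4\eta)\log r$.* Take the first visit of $U$ to a cheap cell, and the last visit to that same cell. Call the windows between them a loop, and repeat the procedure after the last visit. This produces at most $r$ loops. By (25) and (E2), on a loop of $s$ windows,
$$\sum\lambda_j\ge s\,db-n^{2/3}-\rho .$$
Outside the loops, at most $r$ windows start in cheap cells. By (E1), all but $o(J)$ of the windows outside the loops satisfy (26). Since $r(n^{2/3}+\rho)=o(J)$, the required bound follows.

*Second case: $db\le(1+\beta-4\eta)\log r$.* Put $c=\eta/20$. By (25) and (26), the increment of $U$ is

- at least $c$ on a push, and on a regular window starting outside the cheap cells;
- at least $-1$ on every regular window;
- at least $-Cr$ on every window.

We first show that *$U$ never falls more than $r^7$ below an earlier value*. Such a fall would cross an interval of length $r^5$ that meets no cheap cell. By (E1), any $r^3$ consecutive steps starting in this interval have total increment at least $c(r^3-r)-Cr^2>0$. Divide the final passage through the interval into such groups. The entering step and the incomplete group lose at most $Cr^4<r^5$, a contradiction.

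Now suppose that $U$ visits a cheap cell $[z,z+1)$. From then on $U\ge z-r^7$. Put
$$z_i=z-r^7+ci\qquad(0\le i\le r^8),$$
and let $F$ be the set of $i$ such that $z_{i-1}$ is within distance two of a cheap cell. Then $|F|\le r^{\beta-3\eta/2}$ for large $r$. By (E3), the corresponding pattern occurs within the next $\sqrt n$ windows, unless the sample ends first.

After $i$ windows of this pattern we have $U\ge z_i$, by induction. Indeed, a push gains $c$, as does a regular window starting outside the cheap cells. If $i\notin F$ and the window starts in a cheap cell, it starts above $z_{i-1}+2$ and loses at most one.

At the end of the pattern $U\ge z-r^7+cr^8$. Thereafter it stays above $z-2r^7+cr^8>z+1$. Each cheap cell is therefore visited at most $\sqrt n+1$ times. Since $r\sqrt n=o(J)$, all but $o(J)$ windows satisfy (26), and the required bound follows again.

This proves (24), and with it Theorem 2. ∎

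## 7. CONCLUSIONS AND PERSPECTIVES

For a given grammar, relative entropy is the rate at which the criteria of ref. 2 exclude a wrong potential. When the grammar is unknown, it also measures how long the grammar can conceal the potential. For $n\ge r$ and $\log n=o(r)$, concealment during $n$ steps costs $(1+o(1))\Lambda(r,n)/r$. This leading term is the same for every mixing shift of finite type and every pair of non-equivalent Hölder potentials.

Three questions are not settled here. Below the threshold we bound the testing error away from one, but we do not find its limit. For $\kappa>2$ we show that the observation time is exponential in $r$, but we do not find the exponent. Finally, the second-order term of the threshold remains to be determined.
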